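# Lower Bounds over All Identifiability Conditions for Generalized Latent Factor Models, with Sharp Constants for Two Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized latent factor model with $N$ individuals and sufficiently many items $J$, the loadings can be estimated at the oracle rate $1/N$ under several standard identifiability conditions, provided that eigenvalue-gap and rank assumptions hold. We ask whether a better condition could do without such assumptions. For a fixed number $K\ge2$ of factors, no condition permits uniformly consistent estimation over a natural class of bounded, well-conditioned parameters. Suppose that the loadings are drawn independently from a regular law with a rotational symmetry and that $J\gg\log N$. Then every condition that uses the factors only through their second moments has average risk at least of order $(\log N)/N$.

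In the linear model with standard Gaussian loadings and $J$ at least a power of $N$, the best constant among orthogonal conditions of this kind lies between $K/8$ and $(K-1)/4$. The usual triangular condition has constant $K-1$. In this setting with $K=2$, varimax is asymptotically optimal, with half the risk of principal axes and a quarter of the risk of the triangular condition. We also find the exact constant in the two-factor logistic model with loadings uniform on a disc, bounded factors and $J\ge N$. The lower bounds come from comparing the risk with a Ginzburg–Landau energy.

## 1 Introduction

Generalized latent factor models explain continuous, binary or count responses by a few latent traits, and are standard tools in psychometrics and econometrics. The likelihood depends on the loading matrix $\Lambda$ and the factor matrix $F$ only through $\Lambda F^\top$. One factorization must therefore be selected before either matrix can be interpreted, and an identifiability condition makes this selection.

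Cui and Xu (2025) analyze six such conditions, IC$^{(0)}$–IC$^{(5)}$, which include principal axes, triangular loadings and oblique zero patterns. Under each, the maximum likelihood estimator of the loadings has average squared error $O_p(N^{-1}+J^{-2})$. This is the rate available with known factors when $N=O(J^2)$. Their theory assumes that the product of the limiting second-moment matrices of factors and loadings has distinct eigenvalues. The zero patterns also require certain blocks of $\Lambda$ to have full rank. They find that the asymptotic covariance depends on the condition, and they suggest conditions based on higher moments as a direction for further work.

Could another condition retain the oracle rate without gap or rank assumptions? If not, which condition loses least? An answer has to cover every measurable way of selecting a factorization. Such a rule may be discontinuous and may change with $N$ and $J$, so there is no fixed singular point at which to make a local argument.

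### 1.1 Overview of Contribution

Throughout, $K\ge2$ is fixed.

1. We prove lower bounds for all conditions and all estimators, in models with bounded Fisher information. The worst-case risk over a class of bounded, well-conditioned parameters does not tend to zero (Theorem 1). For loadings drawn from a regular law with a rotational symmetry and $J\gg\log N$, the average risk is at least an explicit multiple of $(\log N)/N$. This holds for every condition that uses only the second moments of the factors. For random factors and unrestricted conditions, a bound of the same form holds with $N+J$ in place of $N$ (Theorem 2).

2. We determine how much a better condition can gain in the linear model with standard Gaussian loadings and $J\ge N^a$. A modification of the triangular condition reduces its risk by a factor of four. Among orthogonal conditions that use only the second moments of the factors, less than a further factor of two is available. For $K=2$ the modification is varimax, and its constant is optimal (Theorem 3). For general Gaussian loadings, distinct eigenvalues are necessary and sufficient for some such condition to attain the oracle rate on average (Corollary 1).

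3. We show that the rate $(\log N)/N$ is attained in the logistic model with loadings uniform on a ball, bounded factors and $J\ge N$. For $K=2$ the constant of Theorem 2 is attained as well (Theorem 4).

### 1.2 Related Work

The closest earlier work is Ellis (2004). He used algebraic topology to show that factor analysis, viewed as a function of the data, must have singularities, for ordered factors and for unordered factors when $K=2,3$. Dym, Lawrence and Siegel (2024) show that point clouds have no continuous canonical form under rotations. Theorem 1 is a statistical form of this obstruction, and we do not claim the obstruction as new. Our contribution is to quantify its cost and to identify conditions that minimize it.

Recent positive results either work modulo rotation or use structure in the truth. Huang and Gu (2026) obtain oracle efficiency after a common rotation aligns the estimate with the true parameters. Rohe and Zeng (2023) justify varimax for leptokurtic distributions, and Cui, Chen, Ouyang and Xu (2026) obtain oracle inference for sparse loadings. Our optimality result for varimax concerns Gaussian loadings, which have no simple structure to recover.

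The proofs borrow from two literatures. Applying the Cramér–Rao inequality to the mean function of a biased estimator goes back to Hodges and Lehmann (1951); see also Brown and Gajek (1990). The logarithmic energy of a vortex, and the saving from splitting one vortex into several, are classical (Bethuel, Brezis and Hélein, 1994). Lemma 1 adapts the ball construction of Sandier (1998) and Jerrard (1999). Planar results for general target manifolds appear in Monteil, Rodiac and Van Schaftingen (2021). Frames are represented by fourth-order tensors as in Golovaty, Montero and Spirn (2021).

Section 2 defines the conditions and estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the Moore–Penrose inverse. The set of signed permutation matrices is $\mathcal P_K$, and $\varrho(R,R')=\min_{P\in\mathcal P_K}\|R-R'P\|_F$. The positive constants $c,C$ do not depend on $N$, $J$, the condition or the estimator.

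## 2 Model Setup and Identifiability Conditions

### 2.1 Model Setup

Let $\Lambda\in\mathbb R^{J\times K}$ and $F\in\mathbb R^{N\times K}$ have rows $\lambda_j$ and $f_i$. Given these, the responses $Y_{ij}$ are independent, with known densities or mass functions $g_{ij}(\cdot\mid\lambda_j^\top f_i)$. In the *linear model*, $Y_{ij}\sim\mathcal N(\lambda_j^\top f_i,1)$. In the *logistic model*, $Y_{ij}$ is Bernoulli with mean $\psi(\lambda_j^\top f_i)$, where $\psi(\eta)=1/(1+e^{-\eta})$. Put $M_{\lambda\lambda}=\Lambda^\top\Lambda/J$ and $M_{ff}=F^\top F/N$.

### 2.2 Identifiability Conditions

**Definition 1.** An *identifiability condition* is a Borel map $(\Lambda,F)\mapsto G\in GL(K)$ such that
$$(\Lambda^\natural,F^\natural)=(\Lambda G,\,FG^{-\top})$$
is determined by $\Lambda F^\top$ up to a common signed permutation. Its domain is a set of full-rank pairs that has Lebesgue-null complement and is invariant under $(\Lambda,F)\mapsto(\Lambda A,FA^{-\top})$, $A\in GL(K)$. The condition is *orthogonal* if $F^{\natural\top}F^\natural=NI_K$. It is *loading-based* if $G$ and its domain depend on $F$ only through $M_{ff}$.

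All of IC$^{(0)}$–IC$^{(5)}$ are loading-based, as are the usual rotation criteria applied to loadings. For an orthogonal loading-based condition, write $R(\Lambda)\in O(K)$ for the value of $G$ when $M_{ff}=I_K$. Its columns are the selected axes. The following examples are of this kind.

**Example 1.** Obtain the first $K-2$ axes by Gram–Schmidt from $\lambda_1,\dots,\lambda_{K-2}$. Project the other $n=J-K+2$ rows onto the remaining plane, and write them in an orthonormal basis as complex numbers $z_1,\dots,z_n$. For fixed $\gamma\in[0,1]$, define
$$Q_1=z_1,\qquad Q_2=n^{-1/2}\sum_jz_j^2,\qquad Q_4=n^{-1/2}\Big(\sum_jz_j^4-\gamma Q_2^2\Big).$$
Condition $\mathcal C_d$, for $d\in\{1,2,4\}$, turns the last two axes until $Q_d$ is real and positive.

Then $\mathcal C_1$ is the triangular condition IC$^{(2)}$. When $K=2$, $\mathcal C_2$ is the principal-axes condition IC$^{(0)}$. With $z_j=x_j+\mathrm iy_j$, the criterion
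$$\sum_j(x_j^4+y_j^4)-\frac\gamma n\Big\{\Big(\sum_jx_j^2\Big)^2+\Big(\sum_jy_j^2\Big)^2\Big\}$$
equals $\sqrt n\operatorname{Re}Q_4/4$ plus a rotation-invariant term. So when $K=2$, $\mathcal C_4$ is quartimax for $\gamma=0$ and raw varimax (Kaiser, 1958) for $\gamma=1$.

**Example 2.** For $K=2$, the *four-anchor condition* turns the axes until $z_1z_2z_3z_4$ is real and positive.

### 2.3 Estimation under Identifiability Conditions

We use the losses
$$L_\lambda=\min_{P\in\mathcal P_K}\frac{\|\hat\Lambda-\Lambda^\natural P\|_F^2}{J},\qquad
L=\min_{P\in\mathcal P_K}\frac12\Big\{\frac{\|\hat\Lambda-\Lambda^\natural P\|_F^2}{J}+\frac{\|\hat F-F^\natural P\|_F^2}{N}\Big\}.$$
An unrestricted condition could make $L_\lambda$ small by shrinking the loadings and inflating the factors. Statements about $\mathcal L$ therefore refer to $L$ for any condition, and also to $L_\lambda$ for orthogonal conditions.

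Our upper bounds use $\hat\Lambda=\tilde\Lambda R(\tilde\Lambda)$, with $R=I_K$ outside the domain of the condition. Neither of the following initial estimates uses $F$.

* *Spectral estimator* (linear model). Let $\tilde\Lambda\tilde\Lambda^\top$ be the best positive semidefinite rank-$K$ approximation of $\{Y^\top Y-(N-K)I_J\}/N$. Replace $\tilde\Lambda$ by zero if $\|\tilde\Lambda\|_F^2>NJ$.
* *Likelihood estimator* (logistic model). Maximize the joint likelihood of the items $j>K+2$ subject to $M_{ff}=I_K$, $\|f_i\|\le D$ and $\|\lambda_j\|\le r$, which gives $\tilde F$. Obtain each row of $\tilde\Lambda$ by logistic regression on $\tilde F$ over the ball of radius $r$.

## 3 Theoretical Results

**Assumption 1.** For all $i,j$ and all $\eta,\eta'$ in an interval containing the possible values of $\lambda_j^\top f_i$,
$$\int\Big\{\sqrt{g_{ij}(y\mid\eta)}-\sqrt{g_{ij}(y\mid\eta')}\Big\}^2dy\le\frac b4(\eta-\eta')^2 .$$

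For a regular family, $b$ can be any bound on the Fisher information. Thus $b=1$ in the linear model and $b=1/4$ in the logistic model. Probit models, and Poisson models with bounded parameters, are also covered.

**Assumption 2.** The fixed law $\mu$ is that of $T(\xi)$, where $\xi\sim\mathcal N(0,I_K)$. The map $T:\mathbb R^K\to\mathbb R^K$ is $\kappa$-Lipschitz and commutes with all rotations of the first $m$ coordinates, for some $2\le m\le K$. Moreover, $\mu$ has a density, and its second-moment matrix is at least $\sigma^2I_K$ with $\sigma>0$.

Examples are the uniform law on a centered ball and, in suitable coordinates, any nonsingular $\mathcal N(0,\Sigma)$ in which $\Sigma$ has a repeated eigenvalue. We consider two designs, with $N\to\infty$.

* **Design A.** The $\lambda_j$ are i.i.d., $F$ is deterministic with $M_{ff}=I_K$, and $J/\log N\to\infty$.
* **Design B.** The $\lambda_j$ and $f_i$ are all i.i.d., and $(N\wedge J)/\log(N+J)\to\infty$.

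In either design the law of the data is the same for every condition. Only the target $(\Lambda^\natural,F^\natural)$ changes.

We begin with the worst case. Let $\Theta$ be the set of pairs $(\Lambda,F)$ whose rows have squared norm less than $2K+5$ and for which $M_{\lambda\lambda}$ and $M_{ff}$ have all eigenvalues in $(1/2,2)$.

**Theorem 1 (No Uniform Consistency).** *Suppose that Assumption 1 holds on $\Theta$ and $N,J\ge K+2$. There is $c_K>0$, depending only on $K$, such that every condition and every estimator satisfy*
$$\operatorname*{ess\,sup}_{(\Lambda,F)\in\Theta}\mathbb E_{\Lambda,F}\,\mathcal L\ge c_K .$$

Since the supremum is essential, excluding exact ties and exact rank failures does not help. The next result shows that the difficulty persists after averaging.

**Theorem 2 (Lower Bound on the Average Risk).** *Suppose that Assumptions 1 and 2 hold, and that the random rows have law $\mu$. The following bounds hold uniformly over conditions and estimators.*

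*(a) In Design A, even if $F$ is known, every orthogonal loading-based condition has*
$$\mathbb EL_\lambda\ge\{1-o(1)\}\,\frac{m\sigma^2}{8b\kappa^2}\,\frac{\log N}{N}.\tag{1}$$
*Every loading-based condition satisfies the same bound for $\mathbb EL$, with $\sigma\wedge1$ in place of $\sigma$. It also has $\mathbb E\mathcal L^q\ge c_q/N$ for each $q>1$ and all large $N$.*

*(b) In Design B, for each $q>1$ and all large $N$, every condition has*
$$\mathbb E\mathcal L\ge c\,\frac{\log(N+J)}{N+J},\qquad \mathbb E\mathcal L^q\ge\frac{c_q}{N+J}.$$

**Remark 1.** A loss of order $1/N$ with exponential tails would have $\mathbb E\mathcal L^2=O(N^{-2})$. Part (a) shows that this fails by a factor of $N$. It does not contradict the rates of Cui and Xu (2025) at well-separated parameters, but it shows that no loading-based condition makes such rates uniform. By part (b), higher moments of the factors do not remove the logarithm in Design B when $J=O(N)$. Since $L$ includes the error in the individual factor scores, the bounds on $L$ are mainly of interest when $J$ is at least of order $N$.

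**Theorem 3 (Exact Constants in the Linear Model).** *Consider the linear model in Design A, with $\lambda_j\sim\mathcal N(0,I_K)$ and $J\ge N^a$ for some fixed $a>0$. Under $\mathcal C_d$, $d\in\{1,2,4\}$,*
$$\inf_{\hat\Lambda}\mathbb EL_\lambda=\Big\{\frac{K-1}{d}+o(1)\Big\}\frac{\log N}{N}.$$
*The spectral estimator attains this value and has $\mathbb EL_\lambda^q=O(1/N)$ for each $q>1$.*

Here (1) applies with $m=K$ and $\sigma=\kappa=b=1$. The coefficients of $(\log N)/N$ are as follows.

| Condition | General $K$ | $K=2$ |
|---|---|---|
| $\mathcal C_1$ (triangular) | $K-1$ | $1$ |
| $\mathcal C_2$ (principal axes if $K=2$) | $(K-1)/2$ | $1/2$ |
| $\mathcal C_4$ (varimax or quartimax if $K=2$) | $(K-1)/4$ | $1/4$ |
| Lower bound for all orthogonal loading-based conditions | $K/8$ | $1/4$ |

The proof also shows that the risk modulo an arbitrary rotation is $O(1/N)$. The leading term is therefore entirely due to selecting the axes.

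**Corollary 1 (Necessity of Distinct Eigenvalues).** *Consider the linear model in Design A, with $J\ge N^a$ and $\lambda_j\sim\mathcal N(0,\Sigma)$ for a fixed positive definite $\Sigma$. Some orthogonal loading-based condition and some estimator have $\mathbb EL_\lambda=O(1/N)$ if and only if the eigenvalues of $\Sigma$ are distinct.*

The last result shows that (1) is also sharp in a nonlinear model with bounded parameters.

**Theorem 4 (Sharpness in the Logistic Model).** *Consider the logistic model in Design A, with $J\ge N$, $\max_i\|f_i\|\le D$, and $\lambda_j$ uniform on the centered ball of radius $r$. Here $D$ and $r$ are fixed.*

*(a) Under IC$^{(2)}$, the likelihood estimator has $\mathbb EL_\lambda\le C(\log N)/N$.*

*(b) If $K=2$, the infimum of $\mathbb EL_\lambda$ over orthogonal loading-based conditions and estimators is $\{1/2+o(1)\}(\log N)/N$. The likelihood estimator under the four-anchor condition attains it.*

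## 4 Conclusion

Under the symmetry in Assumption 2, no loading-based identifiability condition attains the oracle rate on average. The choice of condition still affects the leading constant, which we have optimized exactly in two models with $K=2$. For $K\ge3$ the constant is not determined: in the linear model, our upper and lower bounds differ by the factor $2(K-1)/K$. We also make no claim about full varimax when $K\ge3$, since $\mathcal C_4$ applies it in one plane only.

---

# Supplementary Material

## A Preliminaries

**The space of frames.** For $R=(r_1,\dots,r_K)\in O(K)$, let
$$h(R)=\tfrac12\sum_kr_k^{\otimes4}\in\mathbb T:=(\mathbb R^K)^{\otimes4}.$$
An orthogonal matrix $O$ acts isometrically on $\mathbb T$ by $O\cdot x=O^{\otimes4}x$, and $h(OR)=O\cdot h(R)$. Since $1-x^4\le4(1-x)$,
$$\|h(R)-h(R')\|^2=\tfrac12\Big\{K-\sum_{k,l}(r_k^\top r_l')^4\Big\}\le2\sum_k(1-r_k^\top r_k')=\|R-R'\|_F^2 .$$
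The first equality shows that $h(R)=h(R')$ exactly when $R'\in R\mathcal P_K$. The tensors obtained from $r_k^{\otimes4}$ by replacing one factor with $r_l$, $l\ne k$, are orthonormal. Hence $\|\dot h\|=\|\dot R\|_F$ along curves in $O(K)$.

Thus $\mathcal M=h(O(K))$ is a compact submanifold of $\mathbb T$, isometric to $SO(K)/\Gamma$ with $\Gamma=\mathcal P_K\cap SO(K)$. By Kirszbraun's theorem, we extend $h$ to a 1-Lipschitz map on all $K\times K$ matrices.

Given a condition, write $G=SR$ with $S$ positive definite and $R$ orthogonal, and put $u(\Lambda,F)=h(R)$. Definition 1 gives $G(\Lambda O,FO)=O^\top G(\Lambda,F)P$ for some $P\in\mathcal P_K$. Therefore
$$u(\Lambda O,FO)=O^\top\cdot u(\Lambda,F),\qquad O\in O(K).\tag{S1}$$
For a loading-based condition with $M_{ff}=I_K$, the left side also equals $u(\Lambda O,F)$.

**A sphere of parameters.** For $v\in\mathbb C^2$, let $V_2(v)$ be the $4\times2$ matrix whose columns are the real and imaginary parts of $(v_1,\mathrm iv_1,v_2,\mathrm iv_2)^\top$. For $v$ in the unit sphere $S^3$, the matrix $V(v)=\operatorname{diag}\{V_2(v),I_{K-2}\}$ has orthonormal columns. It satisfies $V(e^{\mathrm i\theta}v)=V(v)O_\theta$, where $O_\theta$ rotates the first coordinate plane through the angle $\theta$.

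Call $w:S^3\to\mathbb T$ *equivariant* if $w(e^{\mathrm i\theta}v)=O_\theta^\top\cdot w(v)$. A direction at $v$ is *horizontal* if it is orthogonal to $v$ and $\mathrm iv$. Let $|\nabla w|^2$ be the sum of the squared derivatives in two orthonormal horizontal directions, and let $\chi=\operatorname{dist}(w,\mathcal M)$. For equivariant $w$, both are functions on $\mathbb S=S^3/U(1)$, which is a round sphere of area $\pi$. We write $\langle\cdot\rangle$ for the average over $\mathbb S$.

The following lemmas are proved in Section D.

**Lemma 1.** *There are $\chi_0,\delta_0,C>0$, depending only on $K$, with the following properties. Every continuous equivariant $w$ has $\max\chi\ge\chi_0$. If $w$ is also smooth and $\delta\le\delta_0$, then*
$$\big\langle|\nabla w|^2+\delta^{-2}\chi^2\big\rangle\ge\Psi(\delta):=\log\frac1\delta-4\log\log\frac1\delta-C,$$
*and $\langle\delta^p|\nabla w|^p+\chi^p\rangle\ge c_p\delta^2$ for each $p>2$.*

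**Lemma 2.** *Let $\Xi$ be a standard Gaussian $n\times K$ matrix, with $n$ arbitrary. Let $u$ be a measurable $\mathcal M$-valued map such that $u(\Xi O)=O^\top\cdot u(\Xi)$ almost surely, for each rotation $O$ of the first $m\ge2$ coordinates. For every bounded, locally Lipschitz $w:\mathbb R^{n\times K}\to\mathbb T$, $\delta\le\delta_0$ and $p>2$,*
$$\frac4m\,\mathbb E\|\nabla w\|_F^2+\delta^{-2}\,\mathbb E\|w-u\|^2\ge\Psi(\delta),\qquad
\mathbb E\big(\delta^p\|\nabla w\|_F^p+\|w-u\|^p\big)\ge c_p\delta^2 .$$

Let $\Pi$ be the Frobenius projection onto the convex set $\{A:\|A\|\le1\}$. It is 1-Lipschitz and truncates singular values at one.

**Lemma 3.** *Suppose that $M_{\lambda\lambda}\succeq s_\lambda^2I_K$ and $M_{ff}\succeq s_f^2I_K$. Let $\|X_\lambda-\Lambda\|_F\le t\sqrt J$ and $\|X_f-F\|_F\le t\sqrt N$, where $t\le(s_\lambda\wedge s_f)/8$. Define*
$$(\hat R,s)=\begin{cases}\big(\Pi\{(X_\lambda^+\hat\Lambda+X_f^+\hat F)/2\},\ s_\lambda\wedge s_f\big)&\text{if }\mathcal L=L,\\[2pt] \big(\Pi(X_\lambda^+\hat\Lambda/s_f),\ s_\lambda s_f\big)&\text{if }\mathcal L=L_\lambda.\end{cases}$$
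*Then $\|h(\hat R)-u(\Lambda,F)\|\le(1+Ct)\sqrt{\mathcal L}/s+Ct$, where $C$ depends only on $K,s_\lambda,s_f$.*

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Apply Lemma 3 with $X_\lambda=\Lambda$, $X_f=F$ and $s_\lambda=s_f=2^{-1/2}$. Put $w(\Lambda,F)=\mathbb E_{\Lambda,F}\,h(\hat R)$. The integrand is bounded and continuous in $(\Lambda,F)$, and the law of $Y$ is continuous in total variation. So $w$ is continuous on $\Theta$.

Suppose that the risk is at most $c$ almost everywhere. Then $\|w-u\|\le2\sqrt c$ almost everywhere. By (S1), the same holds after replacing $w$ with the average over $\theta$ of $O_\theta\cdot w(\Lambda O_\theta,FO_\theta)$. Since $\Theta$ is open, continuity gives $\operatorname{dist}(w,\mathcal M)\le2\sqrt c$ throughout $\Theta$.

Let $B_n$ consist of $K+2$ columns of the discrete cosine basis of $\mathbb R^n$, scaled so that $B_n^\top B_n=nI_{K+2}$. Its entries are at most $\sqrt2$ in absolute value, so $(B_JV(v),B_NV(v))\in\Theta$ for all $v\in S^3$. On this family, $w$ is continuous and equivariant. Lemma 1 gives $2\sqrt c\ge\chi_0$. ∎

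### B.2 Proof of Theorem 2

Let $M=N$ in part (a) and $M=N+J$ in part (b). The random rows are obtained by applying $T$ to the rows of a standard Gaussian matrix $\Xi$. By (S1) and Assumption 2, $u$ is a function of $\Xi$ that satisfies the hypothesis of Lemma 2.

**Step 1: an estimator of the frame.** Fix $\varepsilon\in(0,1/2)$. Add to the data the observation $X_\lambda=\Lambda+(\varepsilon M)^{-1/2}Z$, with $Z$ an independent standard Gaussian matrix. In part (b), add an analogous $X_f$. In part (a), set $X_f=F$. Take $s_\lambda=(1-\varepsilon)\sigma$, with $s_f=1$ in (a) and $s_f=s_\lambda$ in (b).

The rows are sub-Gaussian, so their second-moment matrices concentrate at an exponential rate. The hypotheses of Lemma 3 therefore hold with $t=\{2K/(\varepsilon M)\}^{1/2}$, except with probability $o(1/M)$. The statistic $U=h(\hat R)$ is bounded. Hence, for $p\ge2$,
$$\big(\mathbb E\|U-u\|^p\big)^{1/p}\le\frac{1+o(1)}{s}\big(\mathbb E\mathcal L^{p/2}\big)^{1/p}+O(M^{-1/2})+o(M^{-1/p}).\tag{S2}$$

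**Step 2: the information inequality.** Let $w(\Xi)=\mathbb E(U\mid\Xi)$ and $\mathsf V(\Xi)=\mathbb E(\|U-w\|^2\mid\Xi)$. Let $p_\Xi$ be the density of the augmented data. Squared Hellinger distance is subadditive over independent observations. Assumption 1 thus gives, as $\Xi'\to\Xi$,
$$\|\sqrt{p_{\Xi'}}-\sqrt{p_\Xi}\|_2^2\le\tfrac14\{\mathcal I(\Xi)+o(1)\}\|\Xi'-\Xi\|_F^2,$$
where $\mathcal I=\kappa^2(b+\varepsilon)N$ in (a), and $\mathcal I=\kappa^2\{b(\|F\|^2+\|\Lambda\|^2)+\varepsilon M\}$ in (b). For each coordinate $k$,
$$w_k(\Xi')-w_k(\Xi)=\int\{U_k-w_k(\Xi)\}(\sqrt{p_{\Xi'}}+\sqrt{p_\Xi})(\sqrt{p_{\Xi'}}-\sqrt{p_\Xi}).$$
By Cauchy–Schwarz, $w$ is locally Lipschitz and
$$\|\nabla w\|_F^2\le\mathcal I\,\mathsf V\quad\text{almost everywhere.}\tag{S3}$$

**Step 3: conclusion.** We have $\mathbb E(\|U-u\|^2\mid\Xi)=\mathsf V+\|w-u\|^2$. In part (a), apply (S3) and Lemma 2 with $\delta^{-2}=4\mathcal I/m$. This gives
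$$\mathbb E\|U-u\|^2\ge\frac{m}{4\mathcal I}\Psi(\delta)=\{1-o(1)\}\frac{m\log N}{8\kappa^2(b+\varepsilon)N}.$$
Combine this with (S2) and let $\varepsilon\downarrow0$ to obtain the bounds on the first moment.

For $p=2q>2$, use Jensen's inequality, (S3), and Lemma 2 with $\delta^{-2}=\mathcal I$:
$$\mathbb E\|U-u\|^p\ge\mathbb E\big(\mathsf V^{p/2}+\|w-u\|^p\big)\ge c_p/\mathcal I.$$
The remainders in (S2) are $o(M^{-1/p})$, which proves the bound on $\mathbb E\mathcal L^q$.

In part (b), $\mathcal I$ is random, but $\mathcal I\le C(\|\Xi\|_F^2+M)$. So $\mathbb E(\mathcal I^{p/2};\mathcal I>C'M)=o(1)$ for a large constant $C'$. Since $\mathsf V$ is bounded, (S3) gives
$$\mathbb E\|\nabla w\|_F^p\le(C'M)^{p/2}\,\mathbb E\mathsf V^{p/2}+o(1).$$
The same argument now applies with $C'M$ in place of $\mathcal I$. ∎

## C Proofs of Theorem 3, Corollary 1 and Theorem 4

An event is *negligible* if its probability is $O(N^{-p})$ for every $p$. We write $\xi\prec x$ if $\{|\xi|>N^\beta x\}$ is negligible for every $\beta>0$. By the constraints on the two estimators, each moment of $L_\lambda$ is at most polynomial in $N$, so negligible events can be ignored.

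For any orthogonal $O$,
$$\sqrt{L_\lambda}\le J^{-1/2}\|\tilde\Lambda O-\Lambda\|_F+J^{-1/2}\|\Lambda\|\,\varrho\{R(\tilde\Lambda O),R(\Lambda)\}.\tag{S4}$$
If $\tilde\Lambda$ is outside the domain of the condition, replace $\varrho$ by $2\sqrt K$. The perturbation bounds below show that this event has probability $O(1/N)$, so it affects none of the conclusions.

Let $A$ have full row rank. Let $P_k,P_k'$ project onto the spans of the first $k$ rows $A_k,A_k'$ of $A,A'$. Then
$$P_k(I-P_k')=A_k^+(A_k-A_k')(I-P_k').\tag{S5}$$
So the Gram–Schmidt axes of $A$ and $A'$ differ, up to sign, by at most $C\|A^+\|\|A-A'\|_F$. The same bound holds for suitable orthonormal bases of their null spaces.

We need three more lemmas, also proved in Section D.

**Lemma 4.** *Let $x_j,y_j,\xi_j,\xi_j'$, $j\le n$, be independent standard normal variables. Put*
$$z_j=x_j+\mathrm iy_j,\qquad z_j'=\Big(\sqrt{1-\delta_1^2}\,x_j+\delta_1\xi_j\Big)+\mathrm i\Big(\sqrt{1-\delta_2^2}\,y_j+\delta_2\xi_j'\Big).$$
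*Let $\delta^2=(\delta_1^2+\delta_2^2)/2$ and $\Delta=\arg\{Q_d(z')/Q_d(z)\}\in(-\pi,\pi]$. Let $\phi\ge0$ be bounded, with $\phi(t)\sim t^2$ at zero. As $\delta\to0$, uniformly in $\delta_1,\delta_2$ and $n\ge\delta^{-a}$,*
$$\mathbb E\phi(\Delta)=\{d/2+o(1)\}\,\delta^2\log\delta^{-2},\qquad\mathbb E|\Delta|^p=O(\delta^2)\quad(p>2).$$

**Lemma 5.** *Let $\Lambda,\Lambda'$ be standard Gaussian $J\times K$ matrices with entrywise correlation $\sqrt{1-\varepsilon}$, where $J\ge\varepsilon^{-a}$ for some fixed $a>0$. Let $R,R'$ be their frames under $\mathcal C_d$. As $\varepsilon\to0$,*
$$\mathbb E\varrho(R,R')^2\ \sim\ \mathbb E\|h(R)-h(R')\|^2\ \sim\ \frac{K-1}{d}\,\varepsilon\log\frac1\varepsilon,$$
*and $\mathbb E\varrho(R,R')^p=O(\varepsilon)$ for $p>2$.*

**Lemma 6.** *In the setting of Corollary 1, let $X=Y^\top F/N$ and $\tau=(NJ)^{-1/2}+N^{-1}$. There is a random orthogonal $O$ such that $\tilde\Lambda O=X+E_1+E_2$, where*
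$$\|E_1\|_F\prec N^{-1/2},\qquad\|E_2\|_F\prec\tau,$$
*and $\operatorname{tr}(W^\top E_1)\prec\tau\|W\|_F$ for every matrix $W$ that is a function of $X$.*

We have $X=\Lambda+N^{-1/2}Z$, with $Z$ standard Gaussian and independent of $\Lambda$. By Lemma 6, the first term in (S4) is therefore $O(N^{-1/2})$ outside a negligible event.

### C.1 Proof of Theorem 3

**Lower bound.** Apply Lemma 3 with $X_\lambda=X$, $X_f=F$, $s_f=1$ and a fixed $s_\lambda<1$. Then (S2) holds with $s=s_\lambda$. Let $\Lambda'$ be a conditionally independent copy of $\Lambda$ given $Y$. The posterior mean minimizes squared error, so
$$\mathbb E\|U-u\|^2\ge\tfrac12\,\mathbb E\|u(\Lambda,F)-u(\Lambda',F)\|^2.$$
The correlation between $\Lambda$ and $\Lambda'$ is $N/(N+1)$. Apply Lemma 5 with $\varepsilon\sim2/N$, and let $s_\lambda\uparrow1$.

**Upper bound.** The frame is invariant under scaling, and $X$ and $\Lambda$ have squared correlation $N/(N+1)$. So Lemma 5, with $\varepsilon=1/(N+1)$, gives the required moments of $\varrho\{R(X),R(\Lambda)\}$. Also $\|\Lambda\|^2/J=1+o(1)$ outside a negligible event. By (S4) and the boundedness of $\varrho$, it remains to show
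$$\mathbb E\varrho\{R(\tilde\Lambda O),R(X)\}^2=o(1/N).\tag{S6}$$

For a monomial $g$ of degree two or four, let
$$T_g(X)=n^{-1/2}\sum_{j\ge K-1}\{g(X_j)-\mathbb Eg(X_j)\},$$
where $X_j$ is the $j$th row and the centering constants are held fixed. The value and gradient norm of $T_g$ at $X$ are $\prec1$. Its Hessian is block diagonal, with operator norm $\prec1$ on the unit Frobenius ball around $X$. Taylor's formula and Lemma 6 give $T_g(\tilde\Lambda O)-T_g(X)\prec\tau$. The same bound holds for each entry of the first $K-1$ rows.

A circular Gaussian $z$ has $\mathbb Ez^2=\mathbb Ez^4=0$. Hence $Q=Q_d$ is a polynomial, with bounded coefficients, in the $T_g$, row $K-1$, and the orthonormal basis of the remaining plane. Let $A$ consist of the first $K-2$ rows of $X$, with $\|A^+\|=0$ if $K=2$. By (S5), outside a negligible event,
$$\varrho\{R(\tilde\Lambda O),R(X)\}\le C\min\big\{1,\ N^\beta\tau(1+\|A^+\|)(1+|Q|^{-1})\big\}.$$
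Given $A$, the variable $Q$ has a uniformly bounded density on $\mathbb C$ (Section D.4). Also $\mathbb E\|A^+\|^2\le K-2$, by the inverse Wishart mean. The left side of (S6) is thus at most $CN^{2\beta}\tau^2\log N$, which is $o(1/N)$ for small $\beta$. ∎

### C.2 Proof of Corollary 1

Suppose that $\Sigma$ has a repeated eigenvalue. A common rotation of $\Lambda$ and $F$ changes neither the data nor the target. We may therefore take $\Sigma$ diagonal with $\Sigma_{11}=\Sigma_{22}$, and apply (1) with $T(\xi)=\Sigma^{1/2}\xi$.

If the eigenvalues are distinct, use IC$^{(0)}$ and the spectral estimator. Outside a negligible event, $M_{\lambda\lambda}$ has bounded norm and eigenvalue gaps bounded below. It also differs from the second-moment matrix of $\tilde\Lambda O$ by $O(N^{-1/2})$. By the Davis–Kahan theorem, the eigenvectors differ by $O(N^{-1/2})$ up to sign. Then (S4) gives $L_\lambda=O(1/N)$. ∎

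### C.3 Proof of Theorem 4

**The factors.** Restrict attention to the items $j>K+2$. Let $E$ be their matrix of centered responses, and let $H$ be the error in the fitted matrix of natural parameters. The log-likelihood is strongly concave on bounded intervals, and $\operatorname{rank}H\le2K$. Hence
$$c\|H\|_F^2\le\operatorname{tr}(E^\top H)\le\sqrt{2K}\,\|E\|\,\|H\|_F.$$
Outside a negligible event that depends only on these items, $\|E\|\le C\sqrt J$ and their loading matrix has smallest singular value at least $c\sqrt J$. The component of $F$ orthogonal to the columns of $\tilde F$ then has Frobenius norm at most $C\|H\|_F/\sqrt J\le C$. So $\|\tilde FO-F\|_F\le C$ for some orthogonal $O$. We condition on these items and absorb $O$ into $\tilde F$ and $\tilde\Lambda$.

**The loadings.** The normalized score of item $j$ at $\lambda_j$ is
$$S_j=N^{-1}\sum_i\{Y_{ij}-\psi(\lambda_j^\top\tilde f_i)\}\tilde f_i=S_j^0+O(N^{-1/2}\|\lambda_j\|),$$
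where $S_j^0=N^{-1}\sum_i\{Y_{ij}-\psi(\lambda_j^\top f_i)\}\tilde f_i$. Strong concavity gives $\|\tilde\lambda_j-\lambda_j\|\le C\|S_j\|$.

For $j\le K+2$ and given $\lambda_j$, the vector $S_j^0$ is centered and sub-Gaussian at scale $N^{-1/2}$, with covariance at most $I_K/(4N)$. For the other items, $\sum_j\|S_j^0\|^2\le K\|E\|^2/N$. The first term in (S4) therefore has mean square $O(1/N)$.

**Part (a).** Let $A$ consist of the first $K-1$ rows of $\Lambda$. If $\|A^+\|\ge1/t$, some row is within $\sqrt K\,t$ of the span of the others. That span has codimension two, so $\mathbb P(\|A^+\|\ge1/t)\le Ct^2$. By (S5),
$$\mathbb E\varrho^2\le C\,\mathbb E\min(1,\|A^+\|^2/N)\le C(\log N)/N.$$

**Part (b).** Identify $\mathbb R^2$ with $\mathbb C$, and put $\Delta_j=\arg(\tilde\lambda_j/\lambda_j)$ for $j\le4$. These variables are conditionally independent and satisfy $|\Delta_j|\le C\min(1,|S_j|/|\lambda_j|)$. In particular $\mathbb E|\Delta_j|=O(N^{-1/2})$.

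Fix a small $\beta>0$. The region $|\lambda_j|>\beta$ contributes $O(1/N)$ to $\mathbb E\Delta_j^2$. The region $|\lambda_j|<N^{\beta-1/2}$ contributes at most $C(1+\beta\log N)/N$. In the remaining region, outside a negligible event, $\tilde\lambda_j$ is an interior maximizer, and the negative Hessian between $\lambda_j$ and $\tilde\lambda_j$ is $I_2/4+O(\beta)$. There,
$$\Delta_j=\operatorname{Im}(4S_j/\lambda_j)+O(\beta|S_j|/|\lambda_j|),\qquad
\mathbb E\{\operatorname{Im}(4S_j^0/\lambda_j)^2\mid\lambda_j\}\le\frac4{N|\lambda_j|^2}.$$
Integrate against the density $(\pi r^2)^{-1}$ and let $\beta\downarrow0$. This gives $\mathbb E\Delta_j^2\le\{4+o(1)\}(\log N)/(r^2N)$.

The four-anchor frame turns through $\theta=\sum_j\Delta_j/4$, and $\varrho^2\le2\theta^2$. The cross terms in $\mathbb E\theta^2$ are $O(1/N)$, so
$$\mathbb E\varrho^2\le\{2+o(1)\}\frac{\log N}{r^2N}.$$
Outside a negligible event, $\|\Lambda\|^2/J=r^2/4+o(1)$. Thus (S4) gives the upper bound with constant $1/2$.

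For the lower bound, the uniform law on the disc is generated by $T(\xi)=r\varphi(|\xi|)\xi/|\xi|$, where $\varphi(t)=(1-e^{-t^2/2})^{1/2}$. The inequalities $xe^{-2x}\le1-e^{-x}\le x$ give $\varphi'(t)\le2^{-1/2}$ and $\varphi(t)/t\le2^{-1/2}$. So $\kappa^2=r^2/2$, $\sigma^2=r^2/4$, $m=2$ and $b=1/4$. The constant in (1) is $1/2$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

**Step 1: lengths of loops.** Give the universal covering group of $SO(K)$ the lifted bi-invariant metric. Let $\tilde\Gamma$ be the preimage of $\Gamma$, which is the fundamental group of $\mathcal M$. The function $\nu(g)=\operatorname{dist}(1,g)$ on $\tilde\Gamma$ is subadditive and invariant under conjugation and inversion. Every loop in the class $g$ has length at least $\nu(g)$. Put $\ell=\pi/\sqrt2$.

Suppose that $g\ne1$ projects to $I_K$. A minimizing geodesic then projects to $e^{t\Omega}$ with $\Omega\ne0$ and $e^\Omega=I_K$. So $\nu(g)\ge2\sqrt2\pi=4\ell$.

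Suppose that $g$ projects to $P\ne I_K$. If $P$ moves at least three basis vectors, then $\nu(g)\ge\|P-I_K\|_F\ge\sqrt6>\ell$. Otherwise $P$ is a quarter-turn or half-turn of a coordinate plane, and its eigenvalues give $\nu(g)\ge\ell$. Thus $\nu(g)^2\ge\ell\,\nu(g)$ for all $g$.

**Step 2: total charge.** Let $B_1,\dots,B_k\subset\mathbb S$ be open caps with disjoint closures. Let $u$ be continuous, equivariant and $\mathcal M$-valued above their complement. Choose a continuous section of $S^3\to\mathbb S$ over $\bar B_i$. Composing it with $u$ on $\partial B_i$ gives a loop in $\mathcal M$; let $\nu_i$ be the value of $\nu$ on its class. Two sections differ by $e^{\mathrm i\varphi}$ with $\varphi$ real and continuous, so $\nu_i$ does not depend on the section. We claim that
$$\sum_i\nu_i\ge4\ell.\tag{S7}$$

After a unitary change of coordinates, assume that $(1,0)$ lies above no closed cap. Use the section $v(\zeta)=(\zeta,1)/\sqrt{1+|\zeta|^2}$, $\zeta\in\mathbb C$. On large circles, $u\circ v$ converges uniformly to the loop $\theta\mapsto O_\theta^\top\cdot u(1,0)$. This loop lifts to a closed, noncontractible loop in $SO(K)$, so its $\nu$ is at least $4\ell$. The large circle is homotopic to a product of conjugates of the boundaries $\partial B_i$, and (S7) follows by subadditivity.

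Choose $\chi_0$ so that the nearest-point projection onto $\mathcal M$ is smooth within distance $\chi_0$. Its derivative there has norm at most $1+C\chi$, and it commutes with the group action. If $\max\chi<\chi_0$, projecting $w$ contradicts (S7) with $k=0$. This proves the first assertion.

For the bound with $p>2$, take the cap of radius $\delta$ around a maximizer of $\chi$. Since $|\nabla\chi|\le|\nabla w|$, Morrey's inequality on this cap gives
$$\chi_0^p\le C_p\,\delta^{-2}\int_{\mathbb S}(\chi^p+\delta^p|\nabla w|^p).$$

**Step 3: covering the set where $\chi$ is large.** Put $A=\log(1/\delta)$ and $\varepsilon=1/A$. We may assume $\langle|\nabla w|^2+\delta^{-2}\chi^2\rangle\le A$. Then $\int\chi|\nabla\chi|\le\pi\delta A/2$. By the coarea formula and Sard's theorem, there is $s\in(\varepsilon/2,\varepsilon)$ such that $\{\chi=s\}$ consists of finitely many closed curves of total length at most $C\delta A^3$.

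Cover each curve by a cap whose radius is its length. Whenever two closed caps meet, replace them by a cap that contains both and whose radius is the sum of theirs. This produces caps with disjoint closures and total radius $r_0\le C\delta A^3$. Their complement is connected, has area at least one, and misses $\{\chi=s\}$. The set $\{\chi>s\}$ has area at most $4\pi\delta^2A^3<1$. So $\chi<s$ on the whole complement. Let $u$ be the projection of $w$ there. It satisfies $|\nabla u|\le(1+C\varepsilon)|\nabla w|$.

**Step 4: growing the caps.** Consider a cap of radius $r\le\varepsilon$. In suitable unitary coordinates, its boundary has the section $v(\theta)=(e^{\mathrm i\theta}\sin r,\cos r)$, which extends over the cap. The nonhorizontal part of $v'$ is $(\sin^2r)\,\mathrm iv$. By equivariance, the derivative of $u$ along $\mathrm iv$ has norm $\sqrt2$. Hence $\nu_i\le\int_{\partial B_i}|\nabla u|+Cr^2$. Since $\nu_i$ is either zero or at least $\ell$, Cauchy–Schwarz gives
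$$\int_{\partial B_i}|\nabla u|^2\ge(1-C\varepsilon)\frac{\ell\,\nu_i}{2\pi r}.\tag{S8}$$

Let every radius grow according to $dr=r\,dt$, and merge caps as in Step 3 when they touch. There are finitely many mergers, and the total radius at time $t$ is $r_0e^t$. Stop when it reaches $\varepsilon$. The annuli swept out are disjoint, and (S7) holds between mergers. Integrating (S8) gives
$$\int|\nabla u|^2\ge(1-C\varepsilon)\frac{4\ell^2}{2\pi}\log\frac{\varepsilon}{r_0}\ge\pi\Big(1-\frac CA\Big)(A-4\log A-C).$$
Divide by the area $\pi$ and use $|\nabla u|\le(1+C/A)|\nabla w|$. ∎

### D.2 Proof of Lemma 2

Replace $w(\Xi)$ by the Haar average of $O\cdot w(\Xi O)$ over $SO(m)$. By Jensen's inequality, none of the terms increases. Next apply the Ornstein–Uhlenbeck semigroup for a time tending to zero. This makes $w$ smooth, preserves the symmetry, does not increase the gradient terms, and converges to $w$ in every $L^p$, $p<\infty$.

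We may thus assume that $w$ is smooth and has the same symmetry as $u$. The first $m$ columns of $\Xi$ then contribute equally to $\mathbb E\|\nabla w\|_F^2$. If $\nabla_{12}$ denotes the gradient in the first two columns, it follows that
$$\mathbb E\|\nabla_{12}w\|_F^2\le\frac2m\,\mathbb E\|\nabla w\|_F^2.$$

Let $B$ be a standard Gaussian $n\times(K+2)$ matrix. The map $w_B(v)=w\{BV(v)\}$ is smooth and equivariant on $S^3$. For each $v$, the matrix $BV(v)$ is standard Gaussian. If $e$ is a horizontal unit vector at $v$, then $V_2(e)$ has orthonormal columns that are orthogonal to those of $V_2(v)$. The derivative of $BV(v)$ along $e$ is therefore standard Gaussian in its first two columns, zero in the others, and independent of $BV(v)$. Consequently,
$$\mathbb E\langle|\nabla w_B|^2\rangle=2\,\mathbb E\|\nabla_{12}w\|_F^2,\qquad
\mathbb E\langle|\nabla w_B|^p\rangle\le C_p\,\mathbb E\|\nabla w\|_F^p.$$
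Also $\mathbb E\langle\operatorname{dist}(w_B,\mathcal M)^p\rangle\le\mathbb E\|w-u\|^p$ for $p\ge2$. Apply Lemma 1 to $w_B$ and take expectations. ∎

### D.3 Proof of Lemma 3

Write $X_\lambda^+\Lambda=I+\Delta_1$ and $X_f^+F=I+\Delta_2$. Then $\|\Delta_k\|_F\le\min(Ct,1/7)$. Recall that $G=SR$, so $G^{-\top}=S^{-1}R$.

For the loss $L$, put
$$H=\tfrac12(S+S^{-1})R,\qquad\Delta=(\Delta_1S+\Delta_2S^{-1})(S+S^{-1})^{-1}.$$
For $L_\lambda$, orthogonality gives $S=M_{ff}^{1/2}$, and we put $H=G/s_f$ and $\Delta=\Delta_1$. In both cases $H$ has polar factor $R$ and all its singular values are at least one. Moreover $\|\Delta\|_F\le\min(Ct,2/7)$.

If $P$ attains the minimum in the loss, the argument of $\Pi$ is within $(1+Ct)\sqrt{\mathcal L}/s$ of $(I+\Delta)HP$. Since $\Pi$ and $h$ are 1-Lipschitz, it suffices to prove
$$\|\Pi\{(I+\Delta)H\}-R\|_F\le C\|\Delta\|_F.$$

Write $(I+x\Delta)H=S_xR_x$ in polar form for $x\in[0,1]$. Let $A=\Delta(I+x\Delta)^{-1}$ and $\Omega=\dot R_xR_x^\top$. Differentiating and subtracting the transpose gives
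$$S_x\Omega+\Omega S_x=AS_x-S_xA^\top.$$
In an eigenbasis of $S_x$, this implies $|\Omega_{kl}|\le\max(|A_{kl}|,|A_{lk}|)$. Hence $\|R_1-R\|_F\le C\|\Delta\|_F$. The singular values of $(I+\Delta)H$ are at least $1-\|\Delta\|$, so its projection is within $\sqrt K\|\Delta\|$ of $R_1$. ∎

### D.4 Proof of Lemma 4

Write $Q=Q_d(z)$, $Q'=Q_d(z')$ and $\omega_d=\mathbb E|z_1|^{2d}=2^dd!$.

**The density of $Q$.** We use the following local limit theorem (Bhattacharya and Rao, 1976, Theorem 19.2). Suppose that centered i.i.d. vectors have nonsingular covariance, finite third moment, and a characteristic function in some $L^p$ with $p<\infty$. Then their normalized sums eventually have densities $p_n$. If $p_\infty$ is the limiting normal density, then $(1+\|x\|^3)|p_n(x)-p_\infty(x)|\to0$ uniformly.

We apply it to $(z_j^2,z_j^4)$. The variable $\zeta_j=z_j^2$ has density $q(\zeta)=e^{-|\zeta|/2}/(4\pi|\zeta|)$. The two-to-one map $(\zeta_1,\zeta_2)\mapsto(\zeta_1+\zeta_2,\zeta_1^2+\zeta_2^2)$ has real Jacobian $4|\zeta_1-\zeta_2|^2$. The sum of two terms has a density in $L^{5/4}$, because
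$$\iint q(\zeta_1)^{5/4}q(\zeta_2)^{5/4}|\zeta_1-\zeta_2|^{-1/2}\,d\zeta_1\,d\zeta_2<\infty.$$
By the Hausdorff–Young inequality, the characteristic function of one term is in $L^{10}$, so the theorem applies.

The density of $Q_2$ is a marginal of $p_n$, and the density of $Q_4$ at $y$ is $\int p_n(x,y+\gamma n^{-1/2}x^2)\,dx$. Both converge uniformly to circular normal densities, with value $1/(\pi\omega_d)$ at zero. For $d=1$, the density is exactly of this form.

**Linearization.** Write $Q'-Q=D_1+D_2$, where
$$D_1=d\,n^{-1/2}\sum_jz_j^{d-1}(\delta_1\xi_j+\mathrm i\delta_2\xi_j')\quad(d=2,4),$$
and $D_1=\delta_1\xi_1+\mathrm i\delta_2\xi_1'$ for $d=1$. The remainders of the individual powers are independent and centered, with $L^2$ norm $O(\delta^2)$. The term involving $\gamma$ changes by $O(\delta n^{-1/2})$ in $L^2$. So $\|D_2\|_{L^2}\le C\delta^{1+2a'}$, where $a'=\min(1/2,a/4)$.

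All moments of a Gaussian polynomial of bounded degree are controlled by its second moment. Fix a small $\beta>0$. Except with probability smaller than any power of $\delta$, we have $|D_2|\le\delta^{1+a'}$ and $|D_1|\le\delta^{1-\beta}$.

Given $z$, the variable $D_1$ is centered Gaussian. For $d=2,4$, outside an event of equally small probability,
$$\operatorname{Var}\{\operatorname{Im}(eD_1)\mid z\}=\{1+o(1)\}\,d^2\omega_{d-1}\delta^2$$
uniformly over complex $e$ of modulus one. This follows from the concentration of the empirical second moments of $z_j^{d-1}$. For $d=1$, the identity holds after averaging over $e=\bar Q/|Q|$, which is uniform and independent of $|Q|$.

**Integration.** On $\mathcal B=\{|Q|\ge\delta^{1-2\beta}\}$, outside the exceptional events, $\Delta\to0$ uniformly and
$$\Delta=\operatorname{Im}(D_1/Q)+O\big\{(\delta^\beta|D_1|+\delta^{1+a'})/|Q|\big\}.$$
The convergence of the densities gives
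$$\mathbb E(|Q|^{-2};\mathcal B)=\{1-2\beta+o(1)\}\,\omega_d^{-1}\log\delta^{-2}.$$
Since $d^2\omega_{d-1}/\omega_d=d/2$, we obtain
$$\mathbb E\{\phi(\Delta);\mathcal B\}=\{1-2\beta+o(1)\}\,\frac d2\,\delta^2\log\delta^{-2}.$$

We always have $|\Delta|\le C\min(1,|Q'-Q|/|Q|)$. The complement of $\mathcal B$ therefore contributes at most
$$C\,\mathbb E\{\min(1,\delta^2/|Q|^2);\mathcal B^c\}+o(\delta^2)\le C\delta^2(1+\beta\log\delta^{-1}).$$
Letting $\beta\downarrow0$ proves the first claim. For $p>2$, the same bound on $|\Delta|$ gives
$$\mathbb E|\Delta|^p\le C\,\mathbb E\min(1,\delta/|Q|)^p+o(\delta^2)=O(\delta^2).\qquad∎$$

### D.5 Proof of Lemma 5

Let $A$ and $A'=\sqrt{1-\varepsilon}\,A+\sqrt\varepsilon\,Z$ be the first $K-2$ rows of $\Lambda$ and $\Lambda'$. Put
$$e=\{\varepsilon/(1-\varepsilon)\}^{1/2}\|A^+\|_F\|Z\|_F,$$
with $e=0$ if $K=2$. The inverse Wishart mean gives $\mathbb E\|A^+\|_F^2=K-2$, so $\mathbb Ee^2=O(\varepsilon)$.

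Choose orthonormal bases $W,W'$ of the two null spaces with $W^\top W'=\operatorname{diag}(\cos\alpha_1,\cos\alpha_2)$ and $\alpha_k\in[0,\pi/2]$. Apply (S5) to $A$ and $A'/\sqrt{1-\varepsilon}$. The first $K-2$ axes, up to sign, and the bases $W,W'$ differ by $O(e)$. Furthermore, $\sin^2\alpha_1+\sin^2\alpha_2\le e^2$, and almost surely
$$\varepsilon^{-1}(\sin^2\alpha_1+\sin^2\alpha_2)\to\|A^+Z(I-P_{K-2})\|_F^2.$$
The limit has mean $2(K-2)$.

Given $(A,A')$, the coordinates of the remaining rows in these bases have the law in Lemma 4, with $\delta_k^2=\varepsilon+(1-\varepsilon)\sin^2\alpha_k$. Thus $\varepsilon\le\delta^2\le\varepsilon+e^2$, and $\delta^2/\varepsilon$ converges to a variable with mean $K-1$.

Up to an error $O(e)$ and a signed permutation, $R'$ is obtained from $R$ by turning its last two axes through $\Delta/d$. For such a turn, both $\varrho^2$ and $\|h(R)-h(R')\|^2$ are bounded functions of $\Delta$, asymptotic to $2\Delta^2/d^2$ at zero. By Lemma 4, their conditional means are
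$$\{d^{-1}+o(1)\}\,\delta^2\log\delta^{-2}.$$
These means are also at most $C\delta^2\log(1/\varepsilon)$. Dominated convergence gives the first claim, since the error $O(e)$ has mean square $O(\varepsilon)$. The last claim follows from $\varrho^p\le C(|\Delta|^p+e^2)$. ∎

### D.6 Proof of Lemma 6

Splitting the noise along the columns of $F$ and their orthogonal complement gives
$$\frac{Y^\top Y-(N-K)I}{N}=XX^\top+H,\qquad H=\frac{E^\top E-(N-K)I}{N}.$$
Here $E$ is a standard Gaussian $(N-K)\times J$ matrix independent of $X$. Write the singular value decomposition as $X=VDO_1^\top$. Outside a negligible event, all diagonal entries of $D$ are of order $\sqrt J$.

Put $H_{11}=V^\top HV$ and $H_{21}=(I-VV^\top)HV$. Standard bounds for Gaussian matrices give $\|H\|\prec J\tau$ and $\|H_{11}\|\prec N^{-1/2}$. Given $X$ and $EV$, the matrix
$$H_{21}=(I-VV^\top)E^\top(EV)/N$$
is centered Gaussian, and $\|EV\|\prec\sqrt N$. Hence $\|H_{21}\|\prec\sqrt{J/N}$, and $E_1=H_{21}D^{-1}O_1^\top$ has both stated properties.

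By the Davis–Kahan theorem, the leading $K$-dimensional eigenspace of $XX^\top+H$ is spanned by $V+B$, with $V^\top B=0$ and $\|B\|\prec\tau$. Its invariance gives
$$H_{21}+(I-VV^\top)HB=BC_0,\qquad C_0=D^2+H_{11}+H_{21}^\top B.$$
Therefore $\|BD^2-H_{21}\|\le3\|H\|\|B\|$. It follows that
$$\|B\|\prec(NJ)^{-1/2},\qquad\|B-H_{21}D^{-2}\|\prec\tau(NJ)^{-1/2}.$$

The rank-$K$ approximation is $(V+B)C_1(V+B)^\top$, where $C_1=C_0(I+B^\top B)^{-1}$ is symmetric and $\|C_1-D^2\|\prec N^{-1/2}$. Thus $\|C_1^{1/2}-D\|\prec(NJ)^{-1/2}$. The truncation in the spectral estimator is inactive outside a negligible event. So, for some orthogonal $O$,
$$\tilde\Lambda O=(V+B)C_1^{1/2}O_1^\top=X+E_1+E_2,\qquad\|E_2\|_F\prec\tau.\qquad∎$$
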